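\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\l{\lambda}
\def\F{\mathcal{F}}
\def\V{\mathcal{V}}
\def\T{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[]{Estimating the number of communities below the spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral estimates of the number $K$ of communities in a network on $n$ nodes require the $K$th eigenvalue $\l_K$ of the edge probability matrix to exceed $\sqrt d$ in magnitude, where $d$ is the largest eigenvalue. We construct a polynomial-time estimator, based on the Bethe Hessian, that reaches this threshold and for many models remains consistent down to $|\l_K|\gg\sqrt{d/n}$. More generally, we attach an index $t\in\{0,1,\dots,\infty\}$ to a low-rank model and prove consistency when its small eigenvalues are of larger order than $\sqrt d\,n^{-1/(4t+2)}$. For assortative models we prove a matching information-theoretic lower bound. Every value of the index occurs. Expected degrees may be unequal and may range from bounded to almost linear in $n$.
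\end{abstract}

\maketitle

\section{Introduction}

Before a network can be divided into communities, one has to decide how many there are. In the stochastic block model \cite{HLL}, and in its degree-corrected \cite{KN} and mixed membership \cite{ABFX} versions, this number $K$ is the rank of the matrix $P$ of edge probabilities, provided the connectivity matrix is nonsingular. Write $d=|\l_1|\ge\dots\ge|\l_K|>0$ for the magnitudes of the nonzero eigenvalues of $P$. If all expected degrees are equal, then $d$ is their common value.

Following \cite{Krz,SKZ}, Le and Levina \cite{LL} estimate the rank by counting large real eigenvalues of the non-backtracking matrix or negative eigenvalues of the Bethe Hessian. Their main results \cite[Theorems 4.2 and 4.3]{LL} give consistency when expected degrees are equal, $d\ge C\log n$, a sparsity condition implying $d\le n^{2/13}$ holds, and
\begin{equation}\label{eq:LL}
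|\l_K|\ge 4\sqrt d+C\big(d^{1/4}+\sqrt{\log n}\big).
\end{equation}
They ask for the exact condition under which $K$ can be estimated.

Other work reaches the Kesten--Stigum bound $|\l_K|>\sqrt d$ and covers sparser graphs. For the non-backtracking matrix this is done in \cite{BLM} for block models, and in \cite{SM} for delocalized matrices of rank $n^{o(1)}$ with $\log^2d=o(\log n)$. The Bethe Hessian count was extended to $d\to\infty$ in \cite{HXCB}. It attains the Kesten--Stigum bound for $d\ge2$ by \cite{SZ} and for all $d>1$ by \cite{DM1}; see \cite{DM2} for community recovery. In bounded-degree block models with equal degrees, these counts converge to the number of eigenvalues above $\sqrt d$ in magnitude, so they cannot go further. Moreover, Jin, Ke, Luo and Wang \cite{JKLW} show that no method is consistent uniformly over degree-corrected block models with $|\l_K|/\sqrt d\to0$.

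We show that $\sqrt d$ is only the worst case, and we find the threshold model by model. Call an eigenvalue strong if it is above the Kesten--Stigum bound, and weak otherwise. The eigenvector of a weak eigenvalue is orthogonal to the strong eigenvectors, but usually not to nonlinear functions of them, and such a correlation can be detected at the parametric rate. This leads to the following results.
\begin{enumerate}[(1)]
\item A polynomial-time estimator is consistent if all eigenvalues are strong. It is also consistent for $|\l_K|\gg\sqrt{d/n}$ if every direction in the column space of $P$ correlates with a polynomial in the strong eigenvectors (Theorem~\ref{thm:main}). In the three models above it suffices that one strong eigenvector takes distinct values on the communities. This weakens \eqref{eq:LL} and the Kesten--Stigum condition by a factor of order $\sqrt n$.
\item In general a model has an index $t^*\in\{0,1,\dots,\infty\}$. When the weak eigenvalues have a common order and sign, the threshold for their size is
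\[
\sqrt d\,n^{-1/2},\quad \sqrt d\,n^{-1/6},\quad \sqrt d\,n^{-1/10},\quad\dots,\quad \sqrt d
\]
for $t^*=0,1,2,\dots,\infty$, respectively. Above it our estimator is consistent. Below it every estimator fails, unless it overestimates in a model of lower rank (Theorems~\ref{thm:upper} and \ref{thm:lower}).
\end{enumerate}
We allow unequal degrees, any $d$ between $1$ and $n/\mathrm{polylog}(n)$, and in Theorem~\ref{thm:main} a rank growing as a small power of $n$. Like \cite{SM}, and unlike \cite{LL}, we assume that the eigenvectors of $P$ are delocalized.

Several ingredients come from earlier work. The closest is that of Abbe, Li and Sly \cite{ALS}, who count stars weighted by non-backtracking eigenvectors on held-out edges in order to learn the strong part of a bounded-degree graphon. Our features iterate their stars and are used to reach the weak part. Tree statistics for network models go back to \cite{BCL}, and degrees are known to add power to tests for the presence of communities \cite{CK}. Estimating the rank from quadratic forms in held-out edges was proposed in \cite{CRRY}. Our analysis of the Bethe Hessian uses self-avoiding walks, as in \cite{Mas,HS}, and random colours are used as in \cite{AYZ}.

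\section{Preliminaries}

The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The observed average degree is $\bar d$. We write
\begin{equation}\label{eq:model}
P=\frac1nX\Lambda X^T\in[0,1]^{n\times n},\qquad \Lambda=\diag(\l_1,\dots,\l_K),\qquad d=|\l_1|\ge\dots\ge|\l_K|>0,
\end{equation}
where $X$ has rows $x_1,\dots,x_n\in\R^K$ and $n\ge3$. When $X^TX=nI$, this is the spectral decomposition of $P$. The $k$th coordinate of $x$ is $x(k)$, and $\sigma_K$ denotes the $K$th largest singular value.

\subsection{The Bethe Hessian matrix}
For a graph with adjacency matrix $A$ and diagonal degree matrix $D$, let
\[
H(r)=(r^2-1)I-rA+D.
\]
For $r\neq\pm1$, this matrix is singular exactly when $r$ is a non-backtracking eigenvalue. At the outlying eigenvalues its kernel carries information about the communities \cite{SKZ,SZ}. We will use an approximate kernel of fairly large dimension. This avoids any control of extreme eigenvalues, and second moments are then enough to analyze $H(r)$.

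\subsection{Tree functions}\label{sec:tree}
Let $\nu$ be a compactly supported distribution on $\R^K$, let $0\le s\le K$, and let $\Omega$ be a diagonal matrix whose first $s$ diagonal entries vanish. For a function $f$ put $v(f)=\int xf(x)\,d\nu(x)\in\R^K$. A \emph{tree function} is, recursively, a product $f=\ell_1\cdots\ell_b$ with $b\ge0$, in which each factor has one of the forms
\[
\ell_a(x)=x(k)\ \text{ with }k\le s,\qquad \ell_a(x)=\ip{x}{\Omega v(f_a)}\ \text{ with $f_a$ a tree function}.
\]
We call these strong and weak factors. The \emph{weight} $w(f)$ is the sum of $1+w(f_a)$ over the weak factors. We say that $f$ has \emph{branching} at most $q$ if $b\le q$ at every level of the recursion.

Tree functions of weight zero are the monomials in $x(1),\dots,x(s)$. In general, take a rooted tree with $w(f)$ edges, put such a monomial on each vertex and the kernel $x^T\Omega y$ on each edge, and integrate out all vertices except the root.

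\section{A spectral estimate of the number of communities}\label{sec:est}

The estimator has two integer parameters $q\ge1$ and $m\ge2$. With a large constant $C_1$ depending only on $q$, set
\[
\beta=m^{-C_1},\qquad \eta=\frac{\beta^3}{\log^4n},\qquad \gamma=\frac{12\beta^2}{\log^3n},\qquad \varepsilon=\frac1{4m(q+2)}.
\]
Place each node independently in one of the groups $V_*,V_1,\dots,V_{q+1}$ with probability $\varepsilon$ each, and in $V_0$ otherwise. Give each node an independent uniform colour in $\{1,\dots,q\}$, and let $V_l^a$ be the set of nodes of colour $a$ in $V_l$.

\subsection{Features from the Bethe Hessian matrix}
Let $H(r)$ be the Bethe Hessian of the graph induced on $V_0$. For each $r=\pm(1+\eta^3)^j$ with $j\ge0$ an integer and $|r|\le n$, take the $\lceil\eta^4n\rceil$ eigenvectors of $H(r)$ whose eigenvalues are closest to zero. Let $E$ be the span of all these vectors, and let the columns of $B$ be an orthonormal basis of $E$. Obtain $T$ from $B$ by setting to zero the rows of squared norm larger than $\gamma$.

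For distinct $j,k\in V_0$, let $Q_{jk}$ be the number of their common neighbours in $V_*$, and put $Q_{jj}=0$. Let the columns of $Z$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $T^TQT$. The first feature space $\F_0\subseteq\R^{V_0}$ is the column space of $TZ$.

\subsection{Estimating $K$ from held-out nodes}
For $l=0,\dots,q$, let $\F_{l+1}\subseteq\R^{V_{l+1}}$ be the span of the vectors
\begin{equation}\label{eq:features}
i\mapsto\prod_{a=1}^b\Big(\sum_{j\in V_l^a}A_{ij}g^a(j)\Big),\qquad 0\le b\le q,\quad g^1,\dots,g^b\in\F_l .
\end{equation}
It suffices to let the $g^a$ run over a basis of $\F_l$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto $\F_{q+1}$, whose vectors are extended by zero outside $V_{q+1}$. The estimate is
\[
\hat K=\#\{k:|\l_k(\Pi A\Pi)|>\tau\},\qquad \tau=m^{C_1}\sqrt{\bar d/n}.
\]
If some step is undefined because a group is too small, set $\hat K=0$. Under the assumptions below, the computation takes time polynomial in $n$.

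\section{Consistency}

Let $s$ be the number of indices $k$ with $\l_k^2\ge(1+1/m)d$. Put
\[
\theta=\min\{1,|\l_{s+1}|/\sqrt d\},\qquad \Omega=\frac{1}{\theta\sqrt d}\diag(0,\dots,0,\l_{s+1},\dots,\l_K),
\]
with $\theta=1$ and $\Omega=0$ if $s=K$. Note that $\|\Omega\|\le2$. Fix an integer $0\le t\le q$. Let $\T$ be the family of tree functions of weight at most $t$ and branching at most $q$, defined with respect to the empirical distribution of $x_1,\dots,x_n$.

\begin{assumption}\label{as:deloc}
$K\le m$, $\max_i\|x_i\|^2\le m$, and $\|X^TX/n-I\|\le n^{-1/3}$.
\end{assumption}
\begin{assumption}\label{as:span}
The matrix with columns $v(f)$, $f\in\T$, has $\sigma_K\ge1/m$.
\end{assumption}
\begin{assumption}\label{as:signal}
$1\le d\le n/(m^{C_0}\log^{36}n)$ and $\theta^{2t}|\l_K|\ge m^{C_0}\sqrt{d/n}$.
\end{assumption}

Assumption~\ref{as:deloc} says that the eigenvectors are delocalized. Its last part is automatic for the spectral decomposition, and the slack admits randomly sampled $x_i$. For $t=0$, Assumption~\ref{as:span} asks that every linear function of $x$ correlate with a monomial in the strong coordinates. In that case Assumption~\ref{as:signal} asks only for $|\l_K|\ge m^{C_0}\sqrt{d/n}$.

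\begin{theorem}[Consistency below the spectral threshold]\label{thm:main}
For every $q\ge1$ there are constants $C_0,C_1$ such that, under Assumptions~\ref{as:deloc}, \ref{as:span} and \ref{as:signal}, $\hat K=K$ with probability at least $1-1/m$.
\end{theorem}

If all eigenvalues are strong, Assumption~\ref{as:span} holds with $t=0$ and $q=1$, because the vectors $v(x(k))$ are the columns of $X^TX/n$. So for delocalized matrices the theorem always replaces \eqref{eq:LL} by $\l_K^2\ge(1+1/m)d$. The parameter $m$ may grow arbitrarily slowly, or as fast as a small power of $n$.

To state sharp thresholds, we fix the shape of the model and let only the scales of the eigenvalues vary.

\begin{assumption}\label{as:fixed}
The $x_i$ are independent samples from a fixed compactly supported law $\nu$ on $\R^K$ with $\int xx^Td\nu=I$. For fixed $1\le s<K$, $\delta>0$ and $1=|\omega_{s+1}|\ge\dots\ge|\omega_K|>0$,
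\[
\l_k^2\ge(1+\delta)d\quad(k\le s),\qquad \l_k=\omega_k\theta\sqrt d\quad(k>s).
\]
Here $\l_1,\dots,\l_s$ and $\theta\in(0,1]$ may depend on $n$, and $d\le n/\log^{37}n$.
\end{assumption}

Define tree functions with respect to $\nu$ and $\Omega=\diag(0,\dots,0,\omega_{s+1},\dots,\omega_K)$. The \emph{index} of the model is
\[
t^*=\inf\{t\ge0:\V_t=\R^K\},\qquad\text{where }\V_t=\mathrm{span}\{v(f):w(f)\le t\}.
\]
A lower bound for a single model has to exclude estimators that guess $K$. Given the sequence $d$, we call an estimator $\tilde K$ \emph{conservative} if $\P(\tilde K>\rank P)\to0$ for every sequence of possibly random matrices $P$ whose entries lie between two positive constant multiples of $d/n$.

\begin{theorem}[Consistency above the threshold]\label{thm:upper}
Suppose that Assumption~\ref{as:fixed} holds, $t^*<\infty$, and
\[
|\l_K|\gg\sqrt d\;n^{-1/(4t^*+2)}.
\]
If $q=m\to\infty$ slowly enough, then $\hat K$ is conservative and $\P(\hat K=K)\to1$.
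\end{theorem}

\begin{theorem}[Impossibility below the threshold]\label{thm:lower}
Suppose that Assumption~\ref{as:fixed} holds, and that $x^T\Lambda y\ge c_0d$ for all $x,y$ in the support of $\nu$ and a fixed $c_0>0$. Every conservative estimator $\tilde K$ satisfies $\P(\tilde K=K)\to0$ in each of the following cases.
\begin{enumerate}[(i)]
\item $t^*<\infty$ and $|\l_K|=O(\sqrt d\,n^{-1/(4t^*+2)})$, where for $t^*\ge1$ we assume that $\omega_{s+1},\dots,\omega_K$ have the same sign.
\item $t^*=\infty$ and $|\l_K|\le c\sqrt d$, where $c>0$ depends only on $\nu$, $\Omega$ and $c_0$.
\end{enumerate}
\end{theorem}

The sign condition holds for assortative models, the setting of \cite[Theorem 4.3]{LL}. When $t^*=\infty$, Theorem~\ref{thm:main} gives consistency as soon as all eigenvalues are strong, so the threshold has order $\sqrt d$. Thus, for the assortative models in Theorem~\ref{thm:lower}, the question of \cite{LL} is settled as far as the order of the threshold is concerned.

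\section{Examples}

\subsection{Block models}
Let $x=\vartheta\sum_{c=1}^K\xi_c\phi_c$, where $\phi_1,\dots,\phi_K$ is a basis of $\R^K$ and the degree parameter $\vartheta>0$ is bounded and independent of the membership vector $\xi$. Let $\xi$ be either a random coordinate vector, with all $K$ probabilities positive, or a Dirichlet vector with parameter $\alpha$. This covers the three models of the introduction. We claim that \emph{$t^*=0$ whenever the $K$ vectors $(\phi_c(1),\dots,\phi_c(s))$ are distinct.}

Choose a linear form $\ell$ in the strong coordinates such that the numbers $b_c=\ell(\phi_c)$ are distinct. If $a\perp\V_0$, then $\E\ip ax\ell(x)^j=0$ for all $j\ge0$. Dividing by $\E\vartheta^{j+1}$ gives
\[
\sum_c\ip a{\phi_c}\E\big[\xi_c\ip b\xi^j\big]=0,\qquad j\ge0.
\]
For pure memberships this is a Vandermonde system, so $a=0$. In the Dirichlet case, apply the classical identity $\E(1-z\ip b\xi)^{-\sum_c\alpha_c}=\prod_c(1-zb_c)^{-\alpha_c}$ with the parameters $\alpha+e_c$. It yields $\sum_c\ip a{\phi_c}\alpha_c/(1-zb_c)=0$ for small $z$, and again $a=0$.

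\subsection{Models with a prescribed index}
Let $z$ be uniform on $\{-1,0,1\}$. Take $s=2$, $\l_1=d$ and $\l_2=2\sqrt d$, with $d$ large enough that $x^T\Lambda y\ge d/2$. The coordinates of $x$ below are orthogonal, and we scale them to have second moment one. Since $x(1)=1$, all nodes have the same expected degree.

The choices $x=(1,z,3z^2-2)$ and $x=(1,3z^2-2,z)$ give two block models with three equal communities and the same eigenvalues. The first has $t^*=0$, so its third community is counted as soon as $|\l_3|\gg\sqrt{d/n}$. In the second, induction shows that all tree functions are even in $z$. Hence $t^*=\infty$, and $|\l_3|$ must be of order $\sqrt d$.

For $t\ge1$, let $u$ be uniform on $[-1,1]$ and independent of $z$, let $L_t$ be the Legendre polynomial of degree $t$, and take
\[
x=\big(1,\ z,\ 3z^2-2+u,\ zL_t(u)\big).
\]
By induction, a tree function of weight $j<t$ has only multiples of $x(3)$ as weak factors. It therefore has degree at most $j$ in $u$ and is orthogonal to $x(4)$. On the other hand, $x(2)^2$ correlates with $x(3)$, and the weight-$t$ function $x(2)\ip{x}{\Omega v(x(2)^2)}^t$ correlates with $x(4)$. So $t^*=t$, and every index occurs with $K\le4$.

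\section{Discussion}

The difficulty of estimating $K$ is not determined by the eigenvalues of $P$. It depends on how many weak edges a tree needs in order to link every direction to the strong eigenvectors. Two trees with $t^*$ weak edges each, joined by one more weak edge, give a statistic with signal-to-noise ratio $\sqrt n\,\theta^{2t^*+1}$. Theorem~\ref{thm:lower} shows that nothing does better.

Our constants are far too large for practical use, and we make no claim about performance on networks of moderate size. Theorem~\ref{thm:main} does not cover localized eigenvectors, and its error probability is $1/m$, compared with $1/n$ in \cite{LL}. We have not determined the sharp constant when $t^*=\infty$, or the threshold for all models with $0<t^*<\infty$ whose weak eigenvalues have mixed signs or different orders.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:upper}}

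In this appendix $C$ denotes constants that depend only on $q$, and not on $C_0$ or $C_1$. We write $a\lesssim b$ or $a=O(b)$ if $\|a\|\le m^Cb$. We choose $C_1$ large compared with all the constants $C$, and then $C_0$ large compared with $C_1$.

Put $p=md/n$, $\pi_0=1-1/(4m)$ and $\pi_l=\varepsilon$ for $l\ge1$. The assumptions give
\begin{equation}\label{eq:small}
P_{ij}\le p\le1,\qquad d/n\le\eta^9,\qquad n^{-1/3}\le\eta^3,\qquad n^{-1/2}\le\beta\theta^t .
\end{equation}
For the last bound, note that either $\theta=1$, or $|\l_K|\le\sqrt d$ and then $\theta^{2t}\ge m^{C_0}/\sqrt n$.

We use at most $m^C$ events. ``With high probability'' (w.h.p.) means with failure probability at most a power of $1/m$ so small that all these events hold together with probability at least $1-1/m$. By Markov's inequality, $\E\xi^2\lesssim b^2$ implies $\xi\lesssim b$ w.h.p.

\subsection{The random partition}\label{sec:partition}
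We have $|\T|\lesssim1$ and $f(x_i)\lesssim1$ for $f\in\T$. Let $V$ be one of $V_0$, $V_*$, or $V_l^a$ with $l\ge1$, and let $\pi$ be its inclusion probability. Let $\phi$ be one of the functions $1$, $x(k)x(k')$, or $x(k)f(x)$ with $f\in\T$. A variance computation shows that w.h.p.
\begin{equation}\label{eq:sample}
\frac1{\pi n}\sum_{i\in V}\phi(x_i)=\frac1n\sum_{i=1}^n\phi(x_i)+O(n^{-1/2}).
\end{equation}
In Lemmas~\ref{lem:inverse}--\ref{lem:features} we condition on the groups and on the colours outside $V_0$, and assume \eqref{eq:sample}.

Let $U=X_{V_0}/\sqrt{\pi_0n}$ and $U_*=X_{V_*}/\sqrt{\varepsilon n}$, where the subscript selects rows. Both $U^TU$ and $U_*^TU_*$ equal $I+O(\eta^3)$, and the rows of $U$ have squared norm at most $2m/n$. The restriction of $P$ to $V_0$ is $P_0=\pi_0U\Lambda U^T$, and $\|P_0\|\le d$.

\subsection{Main lemmas}
The first lemma controls the final count, and the other four follow the steps of the estimator. Their proofs are given in Section~\ref{sec:lemmas}.

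\begin{lemma}\label{lem:noise}
Suppose only that $d\ge1$, $n\ge m^{C_0}$, $P_{ij}\le p\le1$ and $\E\bar d\ge d/(3m)$. Then w.h.p.
$\|\Pi(A-P)\Pi\|\le\tau\le m^{C_1+1}\sqrt{d/n}$, and hence $\hat K\le\rank P$.
\end{lemma}

\begin{lemma}[Approximate inverse of the Bethe Hessian]\label{lem:inverse}
Let $r$ be real with $r^2\ge(1+\frac1{4m})d$. There are random matrices $G,R$ on $V_0$ with
\begin{equation}\label{eq:inverse}
(H(r)+rP_0)\,G=(r^2-1)I+r^{-1}P_0+r^2R,
\end{equation}
such that for all $i$ and all deterministic $u,u'$ with entries in $[-1,1]$,
\[
\E(Gu)_i^2\lesssim1,\qquad \E\ip{u'}{(G-I)u}^2\lesssim n,\qquad \E(Ru)_i^2\lesssim d/n .
\]
\end{lemma}

\begin{lemma}\label{lem:kernel}
W.h.p., for each $k\le s$ there is $y\in E$ with $\|y\|\lesssim1$ and $U^Ty=e_k+O(\eta)$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Let $\Xi$ be diagonal with $\Xi_{kk}=\min\{1,|\l_k|/\sqrt d\}$. W.h.p., for each $k\le s$ there is $y_k\in\F_0$ with $\|y_k\|\lesssim1$ and $\Xi(U^Ty_k-e_k)=O(\sqrt\beta)$.
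\end{lemma}

For $g\in\R^{V_l}$ and a colour $a$, put
\[
v_a(g)=\frac q{\pi_ln}\sum_{j\in V_l^a}x_jg(j).
\]

\begin{lemma}\label{lem:features}
W.h.p., for each $1\le l\le q+1$ and each $f\in\T$ with $w(f)<l$, there is $F_f\in\F_l$ with $\|F_f\|\lesssim\sqrt n$ and
\[
v_a(F_f)=\theta^{w(f)}\big(v(f)+O(\sqrt\beta)\big)\quad\text{for every colour }a.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $u$ is the first column of $X$, then $nd/2\le|u^TPu|\le m\sum_{i,j}P_{ij}$. Hence $\E\bar d\ge d/(2m)-p\ge d/(3m)$, and Lemma~\ref{lem:noise} applies.

Use Lemma~\ref{lem:features} with $l=q+1$, which covers all of $\T$. Let $M$ have the columns $\theta^{-w(f)}F_f/\sqrt{\varepsilon n}$, $f\in\T$, and let $\tilde U=X/\sqrt{\varepsilon n}$. Then $\Pi M=M$ and $\|M\|\lesssim\theta^{-t}$. The columns of $\tilde U^TM$ are
\[
\theta^{-w(f)}\,\frac1q\sum_av_a(F_f)=v(f)+O(\sqrt\beta).
\]
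By Assumption~\ref{as:span}, $1/(2m)\le\sigma_K(M^T\Pi\tilde U)\le\|M\|\,\sigma_K(\Pi\tilde U)$. Since $\Pi P\Pi=\varepsilon(\Pi\tilde U)\Lambda(\Pi\tilde U)^T$, Assumption~\ref{as:signal} gives
\[
\sigma_K(\Pi P\Pi)\ge\varepsilon|\l_K|\,\sigma_K(\Pi\tilde U)^2\ge m^{-C}\theta^{2t}|\l_K|\ge m^{C_0-C}\sqrt{d/n}>2\tau .
\]
By Weyl's inequality and Lemma~\ref{lem:noise}, exactly $K$ singular values of $\Pi A\Pi$ exceed $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The hypothesis says that $\sqrt n\,\theta^{2t^*+1}\to\infty$. Let $q=m\to\infty$ so slowly that $m^{C_0(q)}$ is of smaller order than both this quantity and $\log n$. For large $n$, Assumption~\ref{as:signal} holds with $t=t^*$, and the two definitions of $s$, $\theta$ and $\Omega$ agree. Assumption~\ref{as:deloc} holds with probability tending to one by Chebyshev's inequality.

Choose $K$ tree functions of weight at most $t^*$ with linearly independent vectors $v(f)$. These vectors are polynomials in finitely many moments of $\nu$, so their empirical versions converge to them in probability. Thus Assumption~\ref{as:span} also holds with probability tending to one, and we apply Theorem~\ref{thm:main} conditionally on $X$. Finally, $\hat K$ is conservative by Lemma~\ref{lem:noise}.
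\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}
Put $W_{ij}=A_{ij}-P_{ij}$ for $i\ne j$ and $W_{ii}=0$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Since $\mathrm{Var}(\bar d)\le2\E\bar d/n$, w.h.p. $d/(6m)\le\bar d\le2md$. The projection $\Pi$ does not depend on the edges inside $V_{q+1}$. Its rank is $O(1)$, because $\dim\F_0\le m$ and $\dim\F_{l+1}\le(1+\dim\F_l)^q$. Conditionally on the groups and on $\Pi$,
\[
\E\|\Pi W\Pi\|_F^2\le4p\sum_{i<j}\Pi_{ii}\Pi_{jj}\lesssim d/n.
\]
The diagonal of $P$ has norm at most $p\le\sqrt p$. So w.h.p. $\|\Pi(A-P)\Pi\|\lesssim\sqrt{d/n}$, and the claim follows from the choice of $C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
All indices lie in $V_0$, and we write $P$ for $P_0$. Give a self-avoiding path $(i_0,\dots,i_j)$, $j\ge0$, the value $r^{-j}W_{i_0i_1}\cdots W_{i_{j-1}i_j}$. Let $G_{ik}$ be the total value of such paths from $i$ to $k$.

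The products $\prod_{e\in J}W_e$ for distinct edge sets $J$ are orthogonal and have second moments at most $\prod_{e\in J}P_e$. The rows of $P$ have norm at most $p\sqrt n$ and $\|P\|\le d$, so
\begin{equation}\label{eq:walks}
(P^j\mathbf1)_i\le md^j\quad(j\ge0),\qquad (P^j)_{ii}\le m^2d^j/n\quad(j\ge2).
\end{equation}
Also $\sum_{j\ge0}(j+1)^2(d/r^2)^j\lesssim1$. An edge set determines a path up to its direction, so the two bounds on $G$ follow.

Define $R$ by \eqref{eq:inverse} and let $g=Gu$. For $k\ne i$, let $g_i^k$ be the part of $g_i$ coming from paths that avoid $k$, and let $c_{ik}$ be the part coming from paths that visit $k$ at step $2$ or later. Then $\E(g_i^k)^2\lesssim1$ and, with all sums over $k\ne i$,
\[
g_i=u_i+r^{-1}\sum_kW_{ik}g_k^i,\qquad g_i=g_i^k+r^{-1}W_{ik}g_k^i+c_{ik}.
\]
Using these identities and $A_{ik}W_{ik}=W_{ik}+P_{ik}-A_{ik}P_{ik}$, we get
\begin{align*}
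r(Wg)_i&=r^2(g_i-u_i)+\sum_kW_{ik}^2g_i^k+r\sum_kW_{ik}c_{ki},\\
D_{ii}g_i&=\sum_kA_{ik}g_i^k+(g_i-u_i)+r^{-1}\sum_kP_{ik}(1-A_{ik})g_k^i+\sum_kA_{ik}c_{ik}.
\end{align*}
Since $H(r)+rP=(r^2-1)I-rW+D+r\diag(P)$, it follows that
\begin{align*}
r^2(Ru)_i={}&\sum_k(A_{ik}-W_{ik}^2)g_i^k-r^{-1}\sum_kA_{ik}P_{ik}g_k^i+P_{ii}(rg_i-r^{-1}u_i)\\
&+r^{-1}\sum_kP_{ik}(g_k^i-u_k)+\sum_kP_{ik}c_{ik}\\
&-r\sum_kW_{ik}c_{ki}+\sum_kW_{ik}c_{ik}.
\end{align*}
We show that each line has $L^2$ norm $O(r^2\sqrt{d/n})$, using $1\le d\le r^2$.

In the first line, $A_{ik}-W_{ik}^2=2A_{ik}P_{ik}-P_{ik}^2$ and $A_{ik}P_{ik}$ have $L^2$ norms at most $3p^{3/2}$. They are independent of $g_i^k$ and $g_k^i$. The triangle inequality gives the bound $O(np^{3/2}+|r|p)$, which suffices.

In the second line, the first sum runs over paths of positive length, each multiplied by a coefficient of size at most $p$. Its second moment is $O(np^2)$. In the second sum, a path of length $j$ starting at $i$ has a coefficient of size at most $jp$, so the second moment is $O(p^2)$.

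In the third line, the paths in $c_{ki}$ and $c_{ik}$ do not use the edge $\{i,k\}$. Each term is therefore a product over distinct edges, which form a cycle of length $a+1\ge3$ through $i$ with a path of length $b\ge0$ attached. Each edge set occurs at most twice in either sum. By \eqref{eq:walks}, each of the two sums has second moment at most
\[
2\sum_{a\ge2,\,b\ge0}r^{-2(a+b)}(P^{a+1})_{ii}\,md^b\lesssim d/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Put $r_k=\pi_0\l_k$. Then $r_k^2\ge(1-\frac1{2m})(1+\frac1m)d\ge(1+\frac1{4m})d$. Take a grid point $r$ with $1\le r/r_k\le1+\eta^3$. Apply Lemma~\ref{lem:inverse} to the rescaled columns of $U$, and to a vector of independent random signs. By \eqref{eq:small}, w.h.p.
\[
\|GU\|\lesssim1,\quad \|RU\|\lesssim\eta^3,\quad U^TGU=I+O(\eta^3),\quad \|G\|_F\lesssim\sqrt n,\quad \|R\|_F\lesssim\eta^3\sqrt n.
\]
Let $c=(U^TGU)^{-1}e_k=e_k+O(\eta^3)$ and $y=GUc$. Then $\|y\|\lesssim1$, $U^Ty=e_k$ and $P_0y=r_kUe_k$. Also $P_0Uc=r_kUe_k+O(d\eta^3)$. By \eqref{eq:inverse},
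\begin{equation}\label{eq:almostkernel}
H(r)y=(r^2-1)(1-r_k/r)\,Ue_k+O(r^2\eta^3)=O(r^2\eta^3).
\end{equation}

Let $E_r\subseteq E$ be the span of the eigenvectors selected at $r$, and let $\kappa r^2$ be the largest magnitude of their eigenvalues. Let $\Pi'$ be the projection onto $E_r\cap\ker P_0$. Its rank is at least $\eta^4n-K\ge\eta^4n/2$. Multiplying \eqref{eq:inverse} by $\Pi'$ gives $\Pi'H(r)G=(r^2-1)\Pi'+r^2\Pi'R$, so
\[
(1-r^{-2})\,\eta^2\sqrt{n/2}\le\kappa\|G\|_F+\|R\|_F .
\]
As $1-r^{-2}\ge1/(5m)$, we get $\kappa\ge m^{-C}\eta^2$. All eigenvalues of $H(r)$ on $E_r^\perp$ have magnitude at least $\kappa r^2$. By \eqref{eq:almostkernel}, $y$ is within $O(\eta)$ of $E_r$, and its projection onto $E_r$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
We use two known inequalities, with absolute constants $C$. For independent centred symmetric matrices $S_i$ of order at most $n$, by \cite{Tropp},
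\begin{equation}\label{eq:tropp}
\Big(\E\Big\|\sum_iS_i\Big\|^2\Big)^{1/2}\le C\Big(\log n\,\Big\|\sum_i\E S_i^2\Big\|\Big)^{1/2}+C\log n\,\Big(\E\max_i\|S_i\|^2\Big)^{1/2}.
\end{equation}
For independent centred vectors with $\|\xi_j\|\le b$ and $\sum_j\E\|\xi_j\|^2\le\sigma^2$, by \cite{Pin},
\begin{equation}\label{eq:pinelis}
\P\Big(\Big\|\sum_j\xi_j\Big\|>C(\sigma\sqrt u+bu)\Big)\le2e^{-u},\qquad u>0.
\end{equation}

The grid has at most $6\eta^{-3}\log n$ points, so $\dim E\le12\eta n\log n=\beta\gamma n$. Hence at most $\beta n$ rows of $B$ are set to zero, and $\|U^T(B-T)\|\le\sqrt{2m\beta}$. Moreover $\|T\|\le1$, and the rows $T_j$ of $T$, viewed as column vectors, satisfy $\|T_j\|^2\le\gamma$.

Condition on the edges inside $V_0$, which determine $T$. Let $P_*$ and $W_*$ be the $V_*\times V_0$ blocks of $P$ and $W$, and let $\off$ set the diagonal of a matrix to zero. Then
\[
Q=P_*^TP_*+P_*^TW_*+W_*^TP_*+\off(W_*^TW_*)-\Delta,
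\]
where $\Delta$ is diagonal with $\Delta_{jj}=\sum_{i\in V_*}P_{ij}(2A_{ij}-P_{ij})$. By Bernstein's inequality, w.h.p. every node of $V_0$ has $O(d\log n)$ neighbours in $V_*$. So $\|\Delta\|\lesssim pd\log n\lesssim\beta d$.

Let $\Pi_*$ be the projection onto the column space of $P_*$. Then $\E\|\Pi_*W_*T\|_F^2\le pK\gamma n\lesssim\beta d$, and for every vector $c$,
\[
2|\ip{P_*Tc}{W_*Tc}|\le\tfrac12\|P_*Tc\|^2+2\|\Pi_*W_*T\|^2\|c\|^2 .
\]

Next, $T^T\off(W_*^TW_*)T=\sum_{i\in V_*}S_i$, where $S_i=\sum_{j\ne k}W_{ij}W_{ik}T_jT_k^T$. We have
\[
\E S_i^2\preceq2p^2\sum_{j\ne k}\|T_k\|^2T_jT_j^T\preceq2p^2\gamma nI,\qquad
\|S_i\|\le\Big\|\sum_jW_{ij}T_j\Big\|^2+\Big\|\sum_jW_{ij}\sqrt\gamma\,e_j\Big\|^2 .
\]
By \eqref{eq:pinelis} with $b^2=\gamma$ and $\sigma^2=\gamma md$, we get $(\E\max_i\|S_i\|^2)^{1/2}\lesssim\gamma d\log^2n$. So \eqref{eq:tropp} gives, w.h.p., $\|\sum_iS_i\|\lesssim d\sqrt{\gamma\log n}+d\gamma\log^3n\lesssim\beta d$.

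Together these bounds show that w.h.p., for all $c$,
\[
\big|c^TT^TQTc-\|P_*Tc\|^2\big|\le\tfrac12\|P_*Tc\|^2+m^C\beta d\,\|c\|^2 .
\]
Since $\rank P_*\le m$, the $(m+1)$st largest eigenvalue of $T^TQT$ is at most $m^C\beta d$. So if $Z^Tc=0$, then $\|P_*Tc\|\lesssim\sqrt{\beta d}\,\|c\|$. Because $P_*=\sqrt{\varepsilon\pi_0}\,U_*\Lambda U^T$, this implies $\|\Xi U^TTc\|\lesssim\sqrt\beta\,\|c\|$.

Finally, write the vector from Lemma~\ref{lem:kernel} as $y=Bc$, so that $\|c\|\lesssim1$, and put $y_k=TZZ^Tc$. Then $y-y_k=(B-T)c+T(I-ZZ^T)c$, and therefore $\Xi U^T(y-y_k)=O(\sqrt\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
Call $g$ bounded if $\|g\|\lesssim\sqrt n$. We construct the vectors in $\F_{l+1}$ from those in $\F_l$, for $l=0,\dots,q$.

First, for each $k\le s$ there is a bounded $g_k\in\F_l$ with
\begin{equation}\label{eq:strong}
\Xi\big(v_a(g_k)-e_k\big)=O(\sqrt\beta)\quad\text{for all }a,
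\end{equation}
and for $l\ge1$ this holds without the factor $\Xi$. For $l\ge1$, take $g_k=F_{x(k)}$ from the induction hypothesis. For $l=0$, take $g_k=\sqrt{\pi_0n}\,y_k$. The colours on $V_0$ are independent of $y_k$, and with respect to them $v_a(g_k)$ has mean $U^Ty_k$ and total variance $O(1/n)$. So \eqref{eq:strong} holds w.h.p.

Fix a colour $a$. Since $\Xi_{kk}=1$ for $k\le s$, the upper $s\times s$ block of $[v_a(g_1),\dots,v_a(g_s)]$ is $I+O(\sqrt\beta)$. Multiplying by its inverse gives bounded vectors $g_{k,a}\in\F_l$ such that the first $s$ coordinates of $v_a(g_{k,a})$ are exactly those of $e_k$. For this colour they still satisfy \eqref{eq:strong}, without $\Xi$ if $l\ge1$.

Condition on all colours and on all edges used to build $\F_l$. For a bounded $g\in\F_l$ and $i\in V_{l+1}$, the variable
\[
z_i^a(g)=\frac q{\pi_l\sqrt d}\sum_{j\in V_l^a}A_{ij}g(j)
\]
has mean $\ip{x_i}{\Lambda v_a(g)}/\sqrt d$ and variance $O(p\|g\|^2/d)=O(1)$. Let $f=\ell_1\cdots\ell_b\in\T$ have weight at most $l$. We choose a bounded vector $g^a$ for each factor.

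If $\ell_a(x)=x(k)$, take $g^a=\sqrt d\,\l_k^{-1}g_{k,a}$. Since $|\l_j|\le2\sqrt d\,\Xi_{jj}$ for $j>s$, we get $\E z_i^a(g^a)=\ell_a(x_i)+O(\sqrt\beta)$.

If $\ell_a(x)=\ip x{\Omega v(f_a)}$, then $w(f_a)<l$. So $l\ge1$, and $F_{f_a}\in\F_l$ has already been constructed. Take $g^a=F_{f_a}-\sum_{k\le s}c_kg_{k,a}$, where $c_k=O(\theta^{w(f_a)})$ is the $k$th coordinate of $v_a(F_{f_a})$. The first $s$ coordinates of $v_a(g^a)$ vanish exactly, and the others agree with those of $\theta^{w(f_a)}(v(f_a)+O(\sqrt\beta))$. On the latter coordinates $\Lambda/\sqrt d$ acts as $\theta\Omega$. Hence
\[
\E z_i^a(g^a)=\theta^{1+w(f_a)}\big(\ell_a(x_i)+O(\sqrt\beta)\big).
\]

Now put $F_f(i)=\prod_{a\le b}z_i^a(g^a)$. This vector lies in $\F_{l+1}$ by \eqref{eq:features}. The variables $z_i^a(g^a)$ for distinct pairs $(i,a)$ use disjoint sets of edges. So the $F_f(i)$ are independent, with
\[
\E F_f(i)=\theta^{w(f)}\big(f(x_i)+O(\sqrt\beta)\big),\qquad \E F_f(i)^2\lesssim1 .
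\]
Thus w.h.p. $F_f$ is bounded and each $v_a(F_f)$ is within $O(n^{-1/2})$ of its mean. By \eqref{eq:sample}, this mean is $\theta^{w(f)}(v(f)+O(\sqrt\beta))$. The last inequality in \eqref{eq:small} completes the induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In this appendix, constants may depend on $\nu$, $\Omega$ and $c_0$. In each case we construct a random matrix $P'$ of rank less than $K$, with entries of order $d/n$, such that the laws $\P$ and $\P'$ of $A$ in the two models satisfy $\KL(\P\|\P')\le C$. This suffices: a conservative estimator has $\P'(\tilde K=K)\to0$, and
\[
\KL(\P\|\P')\ge\P(\tilde K=K)\log\frac1{\P'(\tilde K=K)}-\log2 .
\]
By convexity, we may bound the divergence conditionally on latent variables that have the same law in both models.

\subsection{Finite index}
Put $N=2t^*+1$. Then $n\theta^{2N}\le C$, and in particular $\theta\to0$. If $t^*=0$, let $a=e_K$. Otherwise let $a\ne0$ be orthogonal to $\V_{t^*-1}$. Its first $s$ coordinates vanish, since $e_k=v(x(k))\in\V_0$ for $k\le s$. In both cases $\rho=\sum_{k>s}a(k)^2/\omega_k$ is nonzero. Define $\Omega'=\Omega-aa^T/\rho$. This matrix annihilates the vector with coordinates $a(k)/\omega_k$, $k>s$, so its rank is less than $K-s$. Write
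\[
P^0_{ij}=\frac1n\sum_{k\le s}\l_kx_i(k)x_j(k),\qquad \kappa_{ij}=x_i^T\Omega x_j,\qquad \kappa'_{ij}=x_i^T\Omega'x_j .
\]
Then $P=P^0+\theta\sqrt d\,\kappa/n$, and we set $P'=P^0+\theta\sqrt d\,\kappa'/n$. Its rank is less than $K$, and for large $n$ the entries of $P^0$ and $P'$ lie in $[c_0d/(2n),Cd/n]$.

Condition on the strong coordinates of all nodes. The $x_i$ remain independent, and $P^0$ is fixed. For a set $F$ of pairs of nodes, let $\Phi(F)$ be the divergence between the conditional laws of $A_F=(A_e)_{e\in F}$ under $\P$ and $\P'$. For $I$ disjoint from $F$, put
\[
\nabla_I\Phi(F)=\sum_{J\subseteq I}(-1)^{|I|-|J|}\,\Phi(F\cup J).
\]

\begin{lemma}\label{lem:match}
Almost surely, $\Phi(F)=0$ for every forest $F$ with fewer than $N$ edges.
\end{lemma}

\begin{lemma}\label{lem:diff}
For large $n$, if $1\le|I|\le N$ and $F\cap I=\emptyset$, then $|\nabla_I\Phi(F)|\le C(\theta^2/n)^{|I|}$.
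\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We expand $\Phi$ over connected edge sets and resum the tail over intervals, in the manner of Penrose's treatment of cluster expansions \cite{Pen}. Let $c(I)=\nabla_I\Phi(\emptyset)$. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
\Phi(F)=\sum_{J\subseteq F}c(J),\qquad \nabla_I\Phi(F)=\sum_{J\subseteq F}c(I\cup J).
\end{equation}
Edge sets with no common node are independent in both models, so $\Phi$ is additive over connected components. Hence $c(J)=0$ unless $J$ is nonempty and connected. We bound the sum of $c(J)$ over all such $J$.

Suppose first that $J$ has $k<N$ edges. If $J$ is a tree, then $c(J)=0$ by Lemma~\ref{lem:match}. Otherwise $J$ has at most $k$ nodes. There are at most $Cn^k$ such sets, and by Lemma~\ref{lem:diff} they contribute at most $C\theta^{2k}$.

For the remaining sets, fix a total order on pairs of nodes. Given a connected $J$ with at least $N$ edges, let $e_1$ be its smallest edge. For $j<N$, let $e_{j+1}$ be the smallest edge of $J\setminus\{e_1,\dots,e_j\}$ that touches one of $e_1,\dots,e_j$.

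Fix a sequence that arises in this way, and let $I=\{e_1,\dots,e_N\}$. Call a pair outside $I$ forbidden if it is smaller than $e_1$, or if for some $j<N$ it touches one of $e_1,\dots,e_j$ and is smaller than $e_{j+1}$. Let $F$ consist of the other pairs outside $I$. A connected $J$ produces the given sequence exactly when $I\subseteq J\subseteq I\cup F$. Since $c$ vanishes on disconnected sets, \eqref{eq:mobius} shows that these $J$ contribute exactly $\nabla_I\Phi(F)$.

There are at most $Cn^{N+1}$ sequences, so Lemma~\ref{lem:diff} yields
\[
\KL(\P\|\P')\le C\theta^2+Cn^{N+1}(\theta^2/n)^N\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
There is nothing to prove if $t^*=0$. The conditional law of $A_F$ is determined by the conditional means of $\prod_{e\in J}\kappa_e$, $J\subseteq F$, and these factor over components. Polynomials are dense in the continuous functions on a compact set. It therefore suffices to show that
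\[
\E\prod_{e\in J}\kappa_e\prod_i\psi_i(x_i)=\E\prod_{e\in J}\kappa'_e\prod_i\psi_i(x_i)
\]
for each tree $J$ with at most $2t^*$ edges and all monomials $\psi_i$ in the strong coordinates, where $i$ runs over the nodes of $J$.

Expand the right side using $\kappa'_{ij}=\kappa_{ij}-\ip a{x_i}\ip a{x_j}/\rho$. Consider a term in which a nonempty set of edges, called marked, carries the second summand. Deleting any edge splits $J$ into two sides, one of which has at most $t^*-1$ edges. Among all sides of marked edges, choose one with the fewest edges. It has at most $t^*-1$ edges, and by minimality none of them is marked. Integrating over its nodes produces a factor $\ip a{v(f)}$, where $f$ is a tree function of weight at most $t^*-1$. This factor is zero by the choice of $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Put
\[
Y_e=\frac{\theta\sqrt d}n\cdot\frac{A_e-P_e^0}{P_e^0(1-P_e^0)}.
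\]
The density of $\mathrm{Bernoulli}(P_e)$ with respect to $\mathrm{Bernoulli}(P^0_e)$ is $1+Y_e\kappa_e$. For $y\in\mathbb C^I$ define
\[
L(y)=\E\Big[\prod_{e\in I}(1+y_e\kappa_e)\,\Big|\,A_F\Big],
\]
and define $L'$ in the same way from $\kappa'$ and $\P'$. Since $\kappa$ and $\kappa'$ are bounded, $L$ and $L'$ are within $1/2$ of $1$ on a polydisc of constant radius $b$, for every $F$ and $A_F$. By Cauchy's estimates, $\psi=\log L-\log L'=\sum_\alpha\psi_\alpha y^\alpha$ has coefficients $|\psi_\alpha|\le Cb^{-|\alpha|}$, which are functions of $A_F$.

We have $|Y_e|\le C\theta\le b/2$ for large $n$. By the chain rule, $\Phi(F\cup J)-\Phi(F)=\E\psi(Y\mathbf1_J)$ for $J\subseteq I$, where $Y\mathbf 1_J$ has the coordinates outside $J$ set to zero. The alternating sum over $J$ keeps only the monomials that involve every $e\in I$, so
\[
\nabla_I\Phi(F)=\E\sum_{\alpha:\ \alpha_e\ge1\ \forall e\in I}\psi_\alpha Y^\alpha .
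\]
Given $X$ and $A_F$, the $Y_e$, $e\in I$, are independent. Their conditional moments satisfy $|\E Y_e|\le C\theta^2/n$ and $\E Y_e^2\le C\theta^2/n$, and so $\E|Y_e|^j\le C(b/2)^{j-2}\theta^2/n$ for $j\ge2$. Therefore $\sum_{j\ge1}b^{-j}|\E Y_e^j|\le C\theta^2/n$. Taking the product over $e\in I$ proves the lemma.
\end{proof}

\subsection{Infinite index}
This case follows from a second moment computation of the kind used in \cite{BMNN}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
The subspace $\V=\bigcup_t\V_t$ is proper. Let $\mathcal G$ be the $\sigma$-field generated by $x(1),\dots,x(s)$ and $\ip x{\Omega v}$, $v\in\V$. The tree functions span all polynomials in these bounded variables, so their span is dense in $L^2(\mathcal G)$. Hence $\E[\ip ax\mid\mathcal G]=0$ for $a\perp\V$, which means that $\bar x=\E[x\mid\mathcal G]$ lies in $\V$.

The residual $h=x-\bar x$ has zero strong coordinates. It also satisfies $\ip h{\Omega v}=0$ for $v\in\V$, because $\ip x{\Omega v}$ is $\mathcal G$-measurable. Thus
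\[
P_{ij}=P'_{ij}+\frac{\theta\sqrt d}n\,h_i^T\Omega h_j,\qquad P'_{ij}=\frac1n\,\bar x_i^T\Lambda\bar x_j .
\]
The rank of $P'$ is at most $\dim\V<K$. Its entries lie in $[c_0d/n,Cd/n]$, since $\bar x$ is in the convex hull of the support of $\nu$.

Condition on $\mathcal G$ at every node, and let $\tilde h_i$ be conditionally independent copies of the $h_i$. The second moment of the likelihood ratio under $\P'$ is
\[
\E\prod_{i<j}\Big(1+\frac{\theta^2d}{n^2}\cdot\frac{(h_i^T\Omega h_j)(\tilde h_i^T\Omega\tilde h_j)}{P'_{ij}(1-P'_{ij})}\Big)\le\E\exp\Big(\sum_{k,l}S_{kl}\Big),\qquad S_{kl}=\sum_{i<j}b_{ij}^{kl}\zeta_i^{kl}\zeta_j^{kl}.
\]
Here the variables $\zeta_i^{kl}=h_i(k)\tilde h_i(l)$ are bounded, centred and independent over $i$, and $|b^{kl}_{ij}|\le C\theta^2/n$. Each matrix $b^{kl}$ has Frobenius norm at most $C\theta^2$. The Hanson--Wright inequality \cite{RV} therefore gives
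\[
\P(|S_{kl}|>u)\le2\exp\big(-\min\{u^2/\theta^4,\,u/\theta^2\}/C\big),\qquad u>0.
\]
If $\theta$ is below a small constant, then $\E\exp(K^2S_{kl})\le C$ for all $k,l$, and H\"older's inequality bounds the second moment by a constant. The divergence is at most the logarithm of the second moment, which completes the proof.
\end{proof}

\end{document}
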